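# Fractal dimension, sampling rates and the Hölder exponent 8/11

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when equally spaced samples of a rough time series have the same dimension as the time series itself. The samples are measured by their discrete Hausdorff dimension, and the time series by the correlation dimension of Lebesgue measure lifted to its graph. For $\alpha$-Hölder functions $f:[0,1]\to\mathbb R^k$ with $k\ge2$, the critical exponent is $8/11$. If $\alpha\ge 8/11$, the two dimensions always agree along a set of sampling rates of density one. If $\alpha<8/11$, they can differ along every infinite set of rates. For $13/19\le\alpha\le 8/11$, the supremum of the unavoidable loss of dimension is exactly $(8-11\alpha)/(9\alpha)$. For real-valued functions we place the critical exponent between $2/3$ and $(\sqrt{33}-3)/4=0.6861\ldots$, but do not determine it.

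## 1 Introduction

A time series usually reaches the analyst as a list of readings taken at regular intervals. If the underlying signal is volatile, its graph may have fractional dimension, and one would like to read this dimension from the list. Betti et al. [1] proposed to measure the dimension of data by means of the discrete energy

$$I_s(P)=|P|^{-2}\sum_{p\ne p';\ p,p'\in P}|p-p'|^{-s}.$$

They paid particular attention to the point set graphs $\{(j/q,f(j/q)):0\le j<q\}$. They bounded the resulting dimension from above in terms of the Hölder exponent of $f$, and estimated the expected energy for Hunt's random Weierstrass functions [7].

This suggests a question about arbitrary signals. How regular must $f$ be to guarantee that its point set graphs have the correct dimension? A single sampling rate is easy to fool, since a signal may resonate with it. So we allow the analyst to discard unlucky rates, and ask whether one signal can resonate with all large rates at once. It can, and for signals with at least two components this is possible precisely below the Hölder exponent $8/11$.

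Here is an informal account of that number. Suppose that $q$ is of size $Q$. An $\alpha$-Hölder function moves by $O(1/Q)$ in time $Q^{-1/\alpha}$, so each gap between readings contains about $N=Q^{1/\alpha-1}$ distinguishable moments. For a graph of dimension $1/\alpha$, we expect a proportion $1/N$ of consecutive readings to agree to within $1/Q$. Now a proportion of about $N^2/Q$ of the gaps contain a fraction with denominator of size $N$. In a proportion $N^{-1/3}$ of those, the fraction is so close to the middle of the gap that a suitable oscillation around it makes the two readings agree, whatever the value of $q$. These forced agreements outnumber the expected ones when $N^{8/3}>Q$, that is, when $\alpha<8/11$.

The energy approach to the dimension of finite sets goes back to Iosevich, Rudnev and Uriarte-Tuero [8], and is closely related to the correlation sums of Grassberger and Procaccia [5]. The closest earlier work is that of Nathan [12]. He shows that the continuous energy of a weak limit is at most the lower limit of the discrete energies. He also proves convergence for independent random samples, and for point sets whose energies are assumed bounded at a larger exponent. For stationary sequences, see Borovkova, Burton and Dehling [2]. Theiler [13] observed that readings close in time can bias estimates of dimension. We know of no earlier result deciding whether Hölder regularity alone makes the discrete energies on regular grids bounded below the correlation dimension.

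### 1.1 Structure of the paper

Section 2 contains the definitions and statements. The positive results are proved in Section 3, and the examples are constructed in Section 4.

**Theoretical results:** For functions with at least two components, Theorem 3 gives the critical exponent, and Theorem 4 gives the exact worst loss for $13/19\le\alpha\le8/11$. Theorem 5 treats real-valued functions. The positive parts rest on a bound for the number of close pairs of readings, averaged over the sampling rate (Theorem 7).

**Examples:** Theorem 8 provides functions whose samples have too much energy at every large rate. Propositions 9 and 10 show that, for every Hölder exponent below $1$, exceptional rates must be allowed and the positive results fail for functions of several variables.

**Future directions:** We leave open the exact critical exponent for real-valued functions, and the exact worst loss for vector-valued functions when $\alpha<13/19$.

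## 2 Discrete fractional dimension of sampled time series

### 2.1 Definitions and core results

Let $f:[0,1]\to\mathbb R^k$ be continuous. Put $F(x)=(x,f(x))$ and

$$G_q(f)=\{F(j/q):0\le j<q\},\qquad I_s(f)=\int_0^1\!\!\int_0^1|F(x)-F(y)|^{-s}\,dx\,dy.$$

For $k=1$, the sets $G_q(f)$ are the planar point set graphs of [1]. For $k\geq 2$ they describe several quantities recorded on the same dates.

**Definition 1.** For an infinite set $\mathcal Q\subset\mathbb N$, let

$$\dim_{\mathcal H}(f,\mathcal Q)=\sup\Big\{s\in[0,k+1]:\sup_{q\in\mathcal Q}I_s(G_q(f))<\infty\Big\}.$$

This is the discrete Hausdorff dimension, in the sense of [1], of the family $\{G_q(f)\}_{q\in\mathcal Q}$. The *correlation dimension* and the *sampling loss* of $f$ are

$$D(f)=\sup\{s:I_s(f)<\infty\},\qquad \operatorname{loss}(f)=D(f)-\sup_{\mathcal Q}\dim_{\mathcal H}(f,\mathcal Q).$$

We first record what is known (compare [1, Lemmas 2 and 8] and [12, Theorem 2.4]).

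**Lemma 2.** *We have $1\le\dim_{\mathcal H}(f,\mathcal Q)\le D(f)$. If $f$ is $\alpha$-Hölder, then $D(f)\le1/\alpha$, and $D(f)\le2-\alpha$ when $k=1$.*

*Proof.* The first inequality follows from $|F(x)-F(y)|\ge|x-y|$. The Riemann sums of the continuous function $\min\{M,|F(x)-F(y)|^{-s}\}$ converge, and their diagonal terms contribute $M/q$. Letting $M\to\infty$ gives $I_s(f)\le\liminf_q I_s(G_q(f))$, hence the second inequality.

Finally, $D(f)$ is at most the Hausdorff dimension of the graph [3, Chapter 4]. The graph is covered by $O(r^{-1/\alpha})$ balls of radius $r$, and by $O(r^{\alpha-2})$ such balls when $k=1$. ∎

Our main result says when the second inequality is an equality.

**Theorem 3.** *Let $k\ge2$ and $0<\alpha\le1$.*

1. *If $\alpha\ge8/11$, then for every $\alpha$-Hölder $f:[0,1]\to\mathbb R^k$ there is a set $\mathcal Q$ of natural density one with $\dim_{\mathcal H}(f,\mathcal Q)=D(f)$.*
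2. *If $\alpha<8/11$, then there is an $\alpha$-Hölder $f:[0,1]\to\mathbb R^k$ with $\operatorname{loss}(f)>0$.*

In a range below the critical exponent, we can say exactly how much may be lost.

**Theorem 4.** *Let $k\ge2$ and $13/19\le\alpha\le8/11$. Then*

$$\sup\{\operatorname{loss}(f): f:[0,1]\to\mathbb R^k\text{ is }\alpha\text{-Hölder}\}=\frac{8-11\alpha}{9\alpha}.$$

*Moreover, each such $f$ has a set $\mathcal Q$ of density one with $\dim_{\mathcal H}(f,\mathcal Q)\ge D(f)-\frac{8-11\alpha}{9\alpha}$.*

Real-valued functions need less regularity.

**Theorem 5.** *If $(\sqrt{33}-3)/4\le\alpha\le1$, then every $\alpha$-Hölder $f:[0,1]\to\mathbb R$ has a set $\mathcal Q$ of density one with $\dim_{\mathcal H}(f,\mathcal Q)=D(f)$. If $0<\alpha<2/3$, then some $\alpha$-Hölder $f:[0,1]\to\mathbb R$ has $\operatorname{loss}(f)>0$.*

*Remark 6.* If $\dim_{\mathcal H}(f,\mathcal Q)=D(f)$, then $I_s(G_q(f))\to I_s(f)\in(0,\infty]$ along $\mathcal Q$ for every positive $s\ne D(f)$. For $s>D(f)$ this follows from the proof of Lemma 2. For $s<s'<D(f)$, truncating the kernel at height $M$ changes the discrete energy by at most $M^{1-s'/s}I_{s'}(G_q(f))$, which is uniformly small. This is the argument of [12, Corollary 2.6].

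We write $X\lesssim Y$ if $X\le CY$, where $C$ may depend on $f$, $k$ and the fixed exponents. We write $X\approx Y$ if $X\lesssim Y\lesssim X$, and $X\lessapprox Y$ if $X\lesssim(\log Q)^CY$. Also, $e(x)=e^{2\pi ix}$, and $\|x\|$ is the distance from $x$ to $\mathbb Z$. Define

$$\mathcal C(r)=|\{(x,y)\in[0,1]^2:|F(x)-F(y)|\le r\}|,$$

$$S_q(r)=q^{-2}\,\#\{(p,p')\in G_q(f)^2:0<|p-p'|\le r\},\qquad \overline S_Q(r)=\frac1Q\sum_{Q<q\le2Q}S_q(r).$$

Note that $\mathcal C(r)\le r^tI_t(f)\lesssim r^t$ when $0<t<D(f)$.

**Theorem 7.** *Let $2/3<\alpha\le1$, let $f:[0,1]\to\mathbb R^k$ be $\alpha$-Hölder, and suppose that $\mathcal C(r)\lesssim r^t$ for all $r>0$. Let $Q$ be sufficiently large, and put $N=Q^{1/\alpha-1}$. Then, uniformly for $1/(2Q)\le r\le1$ and $K\ge1$,*

$$\overline S_Q(r)\lessapprox Kr^t+Q^{-2}\big(N^{5/3}K^{-2}+N^{3/2}K^{-1}\big).\tag{1}$$

*If $k=1$ and $t=1+\beta$ with $\beta\ge0$, then also*

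$$\overline S_Q(r)\lessapprox r^t+Q^{-2}\big(N^{3/2}+N^{(5-2\beta)/3}\big).\tag{2}$$

### 2.2 Examples

For $1/2<H<1$, let $(D_0,\kappa)=(2-H,H)$ if $k=1$, and $(D_0,\kappa)=(1/H,1)$ if $k\ge2$. Put

$$\eta=\frac{1-H}{3H},\qquad\theta=\frac{1+\kappa\eta}{2+\kappa},\qquad s_0=2-2\theta+\eta.\tag{3}$$

**Theorem 8.** *For every $k\ge1$ and $1/2<H<1$ there is $f:[0,1]\to\mathbb R^k$, Hölder of every order less than $H$, such that $D(f)=D_0$ and*

$$\lim_{q\to\infty}I_s(G_q(f))=\infty\qquad\text{for every }s>s_0.$$

By the proof of Lemma 2, the Hausdorff and Minkowski dimensions of these graphs also equal $D_0$. Replacing $D(f)$ by either of them would therefore not remove the loss. A calculation gives

$$D_0-s_0=\frac{8-11H}{9H}\quad(k\ge2),\qquad D_0-s_0=\frac{(2-3H)(H^2+3H-1)}{3H(2+H)}\quad(k=1).\tag{4}$$

The next two examples explain the form of our positive results.

**Proposition 9.** *For every $1/2<H<1$ there is $f:[0,1]\to\mathbb R$, Hölder of every order less than $H$, with $D(f)=2-H$ and $\dim_{\mathcal H}(f,\mathbb N)=1$.*

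Definition 1 extends to functions on $[0,1]^{d-1}$, sampled at $j/q$ with $j\in\mathbb Z^{d-1}\cap[0,q)^{d-1}$.

**Proposition 10.** *Let $d\ge3$, let $g:[0,1]\to\mathbb R$ be continuous, and put $f(x_1,\dots,x_{d-1})=g(x_1)$. Then $D(f)\ge D(g)+d-2$, whereas $\dim_{\mathcal H}(f,\mathcal Q)=d-1$ for every infinite $\mathcal Q$.*

*Remark 11.* The functions used in [1, Section 4.2] to obtain discrete dimensions above $d-1$ have this form, so that argument needs different functions. The pairs with equal first coordinate are not negligible there. Nothing below relies on that argument.

## 3 Proofs of the core results

### 3.1 Proof of Theorem 7

Extend $f$ to an even, $2$-periodic function on $\mathbb R$. The extension is $\alpha$-Hölder. Since $x\mapsto\operatorname{dist}(x,2\mathbb Z)$ is $1$-Lipschitz,

$$|\{(x,y)\in[-3,3]^2:|F(x)-F(y)|\le\rho\}|\le36\,\mathcal C(\rho)\lesssim\rho^t.\tag{5}$$

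Let $E$ be the set in (5) with $\rho=C_0r$, where $C_0$ is a sufficiently large constant.

Fix an integer $1\le h\le2Qr$. Call $(j,q)$ a *coincidence* if

$$Q<q\le2Q,\qquad0\le j<q-h,\qquad|f((j+h)/q)-f(j/q)|\le r,$$

and let $\mathcal N_h$ be the number of coincidences. Then

$$\overline S_Q(r)\le2Q^{-3}\sum_{h\le2Qr}\mathcal N_h.\tag{6}$$

Put $\delta=h/(QN)$ and $P=N/K$. We have $\delta^\alpha=h^\alpha/Q\le2r$, so moving a point by $O(\delta)$ changes $F$ by $O(r)$. The assumption $\alpha>2/3$ gives $N^2=o(Q)$.

As in the circle method, we call a coincidence *major* if there is a reduced fraction $\xi=b/a\in[0,1]$ with

$$ah\le P,\qquad|aj-bq|\le2P,\tag{7}$$

and *minor* otherwise.

**Minor coincidences.** Tile the plane by squares of side $\delta$. Consider a square containing the point $(j_0/q_0,(j_0+h)/q_0)$ of a minor coincidence. This square lies in $E$.

Put $x_0=j_0/q_0$. Dirichlet's theorem gives a reduced $b/a\in[0,1]$ with

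$$a\le Q/P,\qquad |x_0-b/a|\le P/(aQ)\le a^{-2}.$$

Then $|aj_0-bq_0|\le2P$, and so $ah>P$.

Any coincidence $(j,q)$ whose point lies in the same square satisfies $|h/q-h/q_0|\le2\delta$ and $|j/q-x_0|\le\delta$. Hence

$$|q-q_0|\le8Q/N,\qquad|j-qx_0|\le2h/N.$$

When $q$ runs over $a$ consecutive integers and $j$ over $\mathbb Z$, the numbers $j-qb/a$ are distinct elements of $a^{-1}\mathbb Z$, while $q(x_0-b/a)$ varies by at most $1/a$. The number of coincidences in the square is therefore

$$\lesssim\Big(1+\frac Q{Na}\Big)\Big(1+\frac{ah}N\Big)\lesssim\frac{KQh}{N^2}=\frac{KQ^3}h\,\delta^2,$$

where we used $P/h<a\le Q/P$ and $N^2\le Q$. Summing over the squares,

$$\#\{\text{minor coincidences}\}\lesssim KQ^3h^{-1}|E|\lesssim KQ^3h^{-1}r^t.\tag{8}$$

**Major coincidences.** To each $\xi=b/a$ with $ah\le P$, attach the interval

$$\mathfrak M_\xi=\{x:|x-\xi|\le C_0P/(aQ)\}.$$

For large $Q$ these intervals lie in $[-3,3]$ and are disjoint, because $|b/a-b'/a'|\ge1/(aa')$ and $P^2=o(Q)$. We shall use the bound

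$$\sum_{\xi:\ a\le Y}Q/a\le2QY.\tag{9}$$

Fix $\xi$, and write $w=ah$ and $c=aj-bq$. Then

$$\frac jq=\xi+\frac c{aq},\qquad\frac{j+h}q=\xi+\frac{c+w}{aq}.$$

The pair $(c,q)$ determines $j$. For fixed $c$, the integer $q$ lies in one residue class modulo $a$. By (9), the values $c=0,-w/2,-w$ account for $O(QP/h)$ coincidences over all $\xi$, and we set them aside. The substitution $c\mapsto-c-w$ reflects the two points in $\xi$ and exchanges them. By symmetry, it suffices to treat $2c+w>0$.

Split the remaining integers $c$ into $O(\log^2Q)$ *blocks*. In each block $c$ has a fixed sign, and

$$M\le|c|<2M,\qquad\ell W\le2c+w<2\ell W,\qquad W:=M+w,\tag{10}$$

where $M$ and $\ell$ are integer powers of $2$. In a nonempty block we have $1\le M\le2P$, $\ell\le2$, $2\ell W>1$ and $c+w\approx W$.

Call a block *central* if $\ell\le1/8$. In that case $c<0$ and $5w/16<|c|<w/2$, so

$$M\approx W\approx w,\qquad1/M\lesssim\ell.\tag{11}$$

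A central block has at most $2\ell W$ elements, and any block has at most $M$. Thus every block has $O(\ell M)$ elements.

For a central block, put

$$\Omega=\{(x,y)\in\mathfrak M_\xi^2:|x+y-2\xi|\le C_0\ell r\}.$$

For any other block, put $\Omega=\mathfrak M_\xi^2$. In the next lemma we treat low frequencies by positivity and high frequencies by Plancherel's theorem, as in the high-low method of Guth, Solomon and Wang [6].

**Lemma 12.** *For every $L\ge1$, the number of coincidences belonging to a block is*

$$\lesssim\frac{LQ^3}h|E\cap\Omega|+\mathbf 1_{\{LM<N\}}\,\frac Qa\left(N^{1/2}+\min\Big\{\ell M,\Big(\frac M{L\ell}\Big)^{1/2}\Big\}\right).\tag{12}$$

*Proof.* Let $\varphi(c)=\log|(c+w)/c|$ and $\gamma=w/(MW)\le1$. On the real interval defining the block,

$$|\varphi'(c)|=\frac w{|c|(c+w)}\approx\gamma,\qquad\varphi''(c)=\frac{w(2c+w)}{c^2(c+w)^2}\approx\frac{\ell\gamma}M.\tag{13}$$

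*Step 1: logarithmic coordinates.* Put $x(u)=\xi\pm e^u$, with the sign of $c$, and $y(v)=\xi+e^v$. The coincidence given by $(c,q)$ corresponds to

$$u_0=\log\frac{|c|}{aq},\qquad v_0=u_0+\varphi(c).$$

Choose intervals $U$ and $V$ of length $O(1)$, centered at $\log\frac M{aQ}$ and $\log\frac W{aQ}$, that contain the $2$-neighborhoods of all these $u_0$ and $v_0$ respectively. Set

$$\epsilon=\frac{\gamma M}N=\frac w{WN}\le1.$$

On $U$ and $V$, a change of $O(\epsilon)$ in $u$ or $v$ changes $x$ or $y$ by $O(\epsilon W/(aQ))=O(\delta)$.

Tile $\mathbb R^k$ by cubes $R$ of side $r$, and let $R^*$ be the dilate of $R$ about its center by a large constant. Define

$$g_R(u)=\mathbf 1_U(u)\mathbf 1_{R^*}(f(x(u))),\qquad\tilde g_R(v)=\mathbf 1_V(v)\mathbf 1_{R^*}(f(y(v))),$$

and put $\Gamma(u,v)=\sum_Rg_R(u)\tilde g_R(v)$. Then $\Gamma\ge1$ whenever $|u-u_0|,|v-v_0|\le2\epsilon$ for some coincidence. Wherever $\Gamma\ne0$, we have $|f(x(u))-f(y(v))|\lesssim r$. Since the cubes $R^*$ have bounded overlap,

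$$\Gamma\lesssim1,\qquad\sum_R\|g_R\|_2\|\tilde g_R\|_2\lesssim1.\tag{14}$$

For $\rho>0$, let

$$\psi_\rho=\rho^{-1}\sum_c\mathbf 1_{[\varphi(c)-\rho,\,\varphi(c)+\rho]},$$

where the sum is over the block. For each coincidence, the integral of $\Gamma$ over the region $|u-u_0|\le\epsilon$, $|v-u-\varphi(c)|\le\epsilon$ is at least $4\epsilon^2$.

For fixed $c$, the numbers $u_0$ are $a/(2Q)$-separated. Also $\epsilon Q/a\ge Q/(3N^2)\ge1$. So the regions belonging to one $c$ overlap $O(\epsilon Q/a)$ times, and the number of coincidences is

$$\lesssim\frac Qa\iint\Gamma(u,v)\,\psi_\epsilon(v-u)\,du\,dv.\tag{15}$$

Put $\epsilon_0=\max\{\epsilon,\gamma/L\}\le2\gamma$, and write $\psi_\epsilon=\psi_{\epsilon_0}+(\psi_\epsilon-\psi_{\epsilon_0})$.

*Step 2: low frequencies.* By (13), the points $\varphi(c)$ are separated by $\gtrsim\gamma$. Hence $\psi_{\epsilon_0}\lesssim\epsilon_0^{-1}+\gamma^{-1}\lesssim L/\gamma$.

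Suppose that $\Gamma(u,v)\psi_{\epsilon_0}(v-u)\ne0$. Then $v=u+\varphi(c)+O(\gamma)$ for some $c$ in the block. Since $\gamma W/(aQ)=h/(MQ)$, the points $x=x(u)$ and $y=y(v)$ satisfy

$$y-\xi=(c+w)\frac{x-\xi}c+O\Big(\frac h{MQ}\Big),\qquad\frac{x-\xi}c\approx\frac1{aQ}.$$

This gives $|y-x|\lesssim h/Q\lesssim r$. For a central block, (10) and (11) also give $|x+y-2\xi|\lesssim\ell h/Q\lesssim\ell r$. Thus $(x,y)\in E\cap\Omega$ if $C_0$ is large enough.

We have $du\,dv\approx(aQ)^2(MW)^{-1}dx\,dy$. The contribution of $\psi_{\epsilon_0}$ to (15) is therefore

$$\lesssim\frac Qa\cdot\frac L\gamma\cdot\frac{(aQ)^2}{MW}\,|E\cap\Omega|=\frac{LQ^3}h|E\cap\Omega|.$$

*Step 3: high frequencies.* If $LM\ge N$, then $\epsilon_0=\epsilon$ and we are done. Otherwise $\epsilon_0=\gamma/L$. By Plancherel's theorem and (14), the rest of (15) is

$$\lesssim\frac Qa\,\|\widehat{\psi_\epsilon}-\widehat{\psi_{\epsilon_0}}\|_\infty.$$

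For $\omega\ne0$, put $z=\gamma M|\omega|$ and $\Phi(\omega)=\sum_ce(\omega\varphi(c))$. Then

$$|\widehat{\psi_\epsilon}(\omega)-\widehat{\psi_{\epsilon_0}}(\omega)|=2|\Phi(\omega)|\left|\frac{\sin2\pi\epsilon\omega}{2\pi\epsilon\omega}-\frac{\sin2\pi\epsilon_0\omega}{2\pi\epsilon_0\omega}\right|\lesssim|\Phi(\omega)|\min\Big\{\frac z{LM},1,\frac Nz\Big\}.$$

We use van der Corput's estimate [4, Theorem 2.2]: if a real $C^2$ phase has second derivative of size $\approx\lambda$ on an interval of length at most $M$, where $M\ge1$, then its exponential sum over that interval is $O(M\lambda^{1/2}+\lambda^{-1/2})$. By (13), this applies with $\lambda=z\ell/M^2$ and gives

$$|\Phi(\omega)|\lesssim z^{1/2}+M(z\ell)^{-1/2}.$$

Now

$$z^{1/2}\min\Big\{1,\frac Nz\Big\}\le N^{1/2},\qquad M(z\ell)^{-1/2}\min\Big\{\frac z{LM},1\Big\}\le\Big(\frac M{L\ell}\Big)^{1/2}.$$

Together with the trivial bound $|\Phi|\lesssim\ell M$, this proves (12). ∎

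*Proof of (1).* Take $L=K$ in every block. Since the $\mathfrak M_\xi$ are disjoint, the first terms in (12) sum to $\lessapprox KQ^3h^{-1}r^t$. When $KM<N$,

$$\min\Big\{\ell M,\Big(\frac M{K\ell}\Big)^{1/2}\Big\}\le(\ell M)^{1/3}\Big(\frac M{K\ell}\Big)^{1/3}\le\frac{N^{2/3}}K.$$

We sum the second terms using (9) with $Y=P/h$. Adding (8) and the coincidences set aside, we obtain

$$\mathcal N_h\lessapprox\frac{KQ^3r^t}h+\frac Qh\Big(\frac{N^{3/2}}K+\frac{N^{5/3}}{K^2}\Big).$$

Now (6) gives (1). ∎

*Proof of (2).* Take $K=1$. For the blocks that are not central, take $L=1$. These blocks have $\ell\approx1$. Together with the minor coincidences and those set aside, they contribute $\lessapprox h^{-1}(Q^3r^t+QN^{3/2})$.

For the central blocks with a given $\ell$, we use the assumption $k=1$. Tile the plane by squares $\Delta$ of side $\ell r$. Let $\mu_\xi$ be the image under $F$ of Lebesgue measure on $\mathfrak M_\xi$. Write $\Delta\sim\Delta'$ if these squares contain points $(x,p)$ and $(y,p')$ with

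$$|x+y-2\xi|\le C_0\ell r,\qquad|p-p'|\le C_0r.$$

This relation is symmetric, and each square has $O(1/\ell)$ partners. Hence

$$|E\cap\Omega|\le\sum_{\Delta\sim\Delta'}\mu_\xi(\Delta)\mu_\xi(\Delta')\lesssim\frac1\ell\sum_\Delta\mu_\xi(\Delta)^2\le\frac1\ell\,\big|\{(x,y)\in\mathfrak M_\xi^2:|F(x)-F(y)|\le2\ell r\}\big|.$$

By (5), the sum over $\xi$ is $\lesssim\ell^\beta r^t$. We may therefore take $L=\ell^{-\beta}$, and the first terms in (12) still sum to $\lessapprox Q^3h^{-1}r^t$.

The second term in (12) now vanishes unless $M<N\ell^\beta$. By (11), this forces $a\lesssim N\ell^\beta/h$. By (9), the second terms sum to

$$\lessapprox\frac Qh\Big(N^{3/2}+\min\{N^2\ell^{1+2\beta},\,N^{3/2}\ell^{2\beta-1/2}\}\Big).$$

Use the first entry of the minimum when $\ell\le N^{-1/3}$, and the second otherwise. In both cases the minimum is at most $N^{3/2}+N^{(5-2\beta)/3}$. Summing over $\ell$ and applying (6) proves (2). ∎

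### 3.2 Proofs of Theorems 3, 4 and 5

We first pass from averages to individual sampling rates.

**Lemma 13.** *Let $f$ be $\alpha$-Hölder and let $0<s_*\le D(f)$. Suppose that, for every $s'<s_*$, we have $\overline S_Q(r)\lessapprox r^{s'}$ for all large $Q$ and all $1/(2Q)\le r\le1$. Then $\dim_{\mathcal H}(f,\mathcal Q)\ge s_*$ for some set $\mathcal Q$ of density one.*

*Proof.* Fix $0<s<s'<s_*$. As in [1], write

$$I_s(G_q(f))=s\int_{1/q}^\infty S_q(r)\,r^{-s-1}\,dr.$$

On each interval $[j/q,(j+1)/q]$, the function $F$ varies by $O(q^{-\alpha})$. Hence $S_q(r)\le\mathcal C(Cr)$ for $r\ge q^{-\alpha}$, and this range of $r$ contributes $O(I_s(f))$ for every $q$.

The contribution of $r<q^{-\alpha}$, averaged over $Q<q\le2Q$, is $\lessapprox Q^{-\alpha(s'-s)}$, which tends to zero. By Markov's inequality, $I_s(G_q(f))$ is bounded on a set of $q$ of density one.

Take $s_i\uparrow s_*$ and corresponding sets $\mathcal Q_i$, which we may assume decrease with $i$. Choose an increasing sequence $q_i$ such that $\#(\mathcal Q_i\cap[1,x])\ge(1-1/i)x$ for all $x\ge q_i$. The set $\mathcal Q=\bigcup_i\big(\mathcal Q_i\cap[1,q_{i+1})\big)$ has density one, and each $\mathcal Q\setminus\mathcal Q_i$ is finite. ∎

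*Proof of Theorems 3 and 4.* Let $\alpha\ge13/19$ and put $\Lambda=\max\{0,\frac{8-11\alpha}{9\alpha}\}$. For $r\ge1/(2Q)$ we have

$$Q^{-2}N^{5/3}\lesssim r^{\frac1\alpha-3\cdot\frac{8-11\alpha}{9\alpha}},\qquad Q^{-2}N^{3/2}\lesssim r^{\frac1\alpha-2\cdot\frac{5-7\alpha}{4\alpha}}.$$

The condition $\alpha\ge13/19$ is equivalent to $\frac{5-7\alpha}{4\alpha}\le\frac{8-11\alpha}{9\alpha}$. Apply (1) with $K=r^{-\Lambda}$ and any $0<t<D(f)$. Since $D(f)\le1/\alpha$, we get

$$\overline S_Q(r)\lessapprox r^{t-\Lambda}+r^{1/\alpha-\Lambda}\lesssim r^{t-\Lambda}.$$

Lemma 13 gives a set of density one with $\dim_{\mathcal H}(f,\mathcal Q)\ge D(f)-\Lambda$. This proves Theorem 3(1), as well as the upper bound and the last assertion of Theorem 4.

If $\alpha<8/11$, choose $H$ with $\max\{\alpha,1/2\}<H<8/11$. Theorem 8 and (4) give an $\alpha$-Hölder function whose loss is at least $(8-11H)/(9H)>0$. This proves Theorem 3(2). In the range of Theorem 4, letting $H\downarrow\alpha$ gives the lower bound. ∎

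*Proof of Theorem 5.* The condition $\alpha\ge(\sqrt{33}-3)/4$ says that $N^{3/2}\le Q^\alpha$. By Lemma 2 we may assume $D(f)>1$. Let $1<t=1+\beta<D(f)$. Then $\beta\le1-\alpha$, so $N^{3/2}\le Q^{1-\beta}$.

If $\beta\ge1/4$, then $N^{(5-2\beta)/3}\le N^{3/2}$. If $\beta\le1/4$, then $N^{(5-2\beta)/3}\le Q^{(5-2\beta)/6}\le Q^{1-\beta}$. In either case (2) gives

$$\overline S_Q(r)\lessapprox r^t+Q^{-t}\lesssim r^t,$$

and Lemma 13 applies with $s_*=D(f)$.

If $\alpha<2/3$, use Theorem 8 and (4) with $\max\{\alpha,1/2\}<H<2/3$. ∎

## 4 Proof of Theorem 8 and the remaining examples

Let $B:[0,1]\to\mathbb R^k$ have independent fractional Brownian motions of index $H$ as its coordinates. We need two standard facts [9, Chapter 18]. Almost surely, $B$ is Hölder of every order less than $H$. Each coordinate of $B(u)-B(v)$ is a centered Gaussian of variance $|u-v|^{2H}$, so

$$\mathbb P(|B(u)-B(v)|\le r)\lesssim\pi_r(|u-v|),\qquad\pi_r(u):=\min\{1,(ru^{-H})^k\}.$$

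We shall take $f=B\circ\tau$, where $\tau:[0,1]\to[0,1]$ is a deterministic Lipschitz map. Then $f$ almost surely has the required Hölder regularity.

### 4.1 The time change

For each integer $\nu\ge\nu_0$, where $\nu_0$ is large, put

$$Q=2^\nu,\qquad A=Q^\theta,\qquad\ell=Q^{-\eta},\qquad m=A^2/Q.$$

Since $\eta<1/2$, (3) gives $\eta<\theta<1/2$. Thus $A\ell$ is a positive power of $Q$, and $m$ is a negative power. The exponent $\theta$ was chosen so that

$$m(A\ell)^\kappa=1.\tag{16}$$

Choose pairwise disjoint intervals $J_{\nu,i}\subset(0,1)$ of length $\nu^{-2}$, for $\nu\ge\nu_0$ and $i\in\{0,1\}$. A *center of type $(\nu,i)$* is a fraction $\xi=b/a$ in the middle third of $J_{\nu,i}$, where $a\in(A,2A]$ is prime. For each $\nu$ there are $O(A^2)$ centers. They are separated by at least $1/(4A^2)$, which is much larger than $1/Q$.

Define a staircase $\sigma_i$ on $[0,1]$ by

$$\sigma_i(y)=5\,\big|\{u\in[0,y]:\|u/\ell-i/2\|<1/8\}\big|.$$

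We call the intervals where it has slope $5$ *risers*, and the intervals where it is constant *treads*. A full riser has length $\ell/4$, and the risers repeat with period $\ell$.

For a center $\xi=b/a$ of type $(\nu,i)$, set

$$T(y)=3+\sigma_i(|y|)+\frac1a\Big\|\frac a2\log|y|\Big\|,\qquad\tfrac18\le|y|\le1.\tag{17}$$

Extend $T$ continuously to $[-2,2]$ by setting $T(0)=0$ and $T(\pm2)=\pm2$, and interpolating linearly on the four remaining intervals. Define

$$\tau(\xi+y/Q)=\xi+T(y)/Q,\qquad|y|\le2,$$

and let $\tau(x)=x$ outside all these neighborhoods of centers.

The values in (17) lie in $[3,9]$, so the four linear pieces have slopes between $1$ and $72$ in absolute value. The last term of (17) is a zigzag whose slope has absolute value $1/(2|y|)\in[1/2,4]$. Its full intervals of monotonicity have length $\approx1/A$. It follows that $\tau$ is Lipschitz, and that $|\tau(x)-x|\le11/Q$ on the neighborhood of $\xi$. The neighborhoods of distinct centers are disjoint and have disjoint images in $(0,1)$.

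On each riser, $T$ is monotone with $|T'|\ge1$. Suppose that $1/8\le y<y'\le1$, and that exactly $n\ge1$ full risers lie between these points. Then $y'-y\le(n+2)\ell$, and

$$T(y')-T(y)\ge\frac54n\ell-\frac1{2a}\ge n\ell\ge\frac{y'-y}3.\tag{18}$$

In particular, $T$ takes each value at most twice on the risers on either side of $0$.

Let $X_\nu^\pm$ be the set of points $\xi\pm y/Q$, where $\xi$ is a center of type $(\nu,0)$ or $(\nu,1)$ and $y\in[1/8,1]$ lies in a tread of the corresponding staircase. Then $|X_\nu^\pm|\lesssim m$. Let $X_0$ be the complement of all these sets in $[0,1]$. By the bounds on slopes and multiplicities above, $\tau$ maps Lebesgue measure on $X_0$ to a measure with bounded density.

### 4.2 The dimension of the graph

We use the classical method of expected energy, as in [7, 9]. For $X\subset[0,1]$, let $\mathcal C_X(r)$ and $I_s(f;X)$ denote $\mathcal C(r)$ and $I_s(f)$ with both variables restricted to $X$. Then

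$$\mathbb E\,\mathcal C_X(r)\lesssim\iint_{x,y\in X,\ |x-y|\le r}\pi_r(|\tau(x)-\tau(y)|)\,dx\,dy.\tag{19}$$

Since $1/2<H<1$,

$$\int_0^\rho\pi_r(u)\,du\lesssim\begin{cases}r\rho^{1-H},&k=1,\\ r^{1/H},&k\ge2.\end{cases}\tag{20}$$

For $\rho\lesssim r$, both bounds are $\lesssim r^{D_0}$. The Lipschitz property and the bounded density therefore give

$$\mathbb E\,\mathcal C_{X_0}(r)\lesssim r^{D_0}.\tag{21}$$

Now let $X$ be one of the sets $X_\nu^\pm$. If $x,y\in X$ lie in different treads, then $|\tau(x)-\tau(y)|\gtrsim|x-y|$. This follows from (18) when they have the same center, and from the separation of the centers otherwise. Such pairs contribute $\lesssim mr^{D_0}$ to (19).

A single tread has length at most $\lambda=\ell/Q$. On it $|\tau'|\approx1$, and the intervals of monotonicity have length $\approx p:=1/(AQ)$, except that the first and last may be shorter. For fixed $x$, the points $y$ in the same tread with $|x-y|\le r$ meet $O(1+\min\{r,\lambda\}/p)$ of these intervals. So pairs in the same tread contribute

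$$\lesssim m\Big(1+\frac{\min\{r,\lambda\}}p\Big)\int_0^{C\min\{r,p\}}\pi_r(u)\,du.$$

Note that $\lambda/p=A\ell\ge1$. For $k\ge2$, (20) bounds this expression by a constant times $m(A\ell)r^{1/H}$. For $k=1$, it is

$$\lesssim mr^{2-H}+m\min\{r,\lambda\}\,rp^{-H}\lesssim m(A\ell)^Hr^{2-H},$$

because $\min\{r,\lambda\}\le r^{1-H}\lambda^H$. By (16), both bounds are $\lesssim r^{D_0}$.

Trivially $\mathcal C_X(r)\le|X|^2\lesssim m^2$. Hence, for $0<s<D_0$,

$$\mathbb E\,I_s(f;X_\nu^\pm)\lesssim\int_0^\infty\min\{r^{D_0},m^2\}\,r^{-s-1}\,dr\approx m^{2(1-s/D_0)}.$$

This decays geometrically in $\nu$. By (21), we also have $\mathbb E\,I_s(f;X_0)<\infty$.

The Riesz kernel on $\mathbb R^{k+1}$ is positive definite for $0<s<k+1$, so the square root of the energy is subadditive [11, Chapter I]. With monotone convergence, this gives

$$I_s(f)^{1/2}\le I_s(f;X_0)^{1/2}+\sum_{\nu,\pm}I_s(f;X_\nu^\pm)^{1/2}.$$

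The right side has finite expectation. Letting $s\uparrow D_0$ along a sequence, we obtain $D(f)\ge D_0$ almost surely. Lemma 2 gives the reverse inequality.

Fix a path of $B$ that is Hölder of every order less than $H$ and for which $D(f)=D_0$.

### 4.3 The energy of the samples

Let $q$ be any large integer, and choose $Q=2^\nu$ with $Q<q\le2Q$. Put $y_0=Q/(2q)\in[1/4,1/2)$. For one of $i=0,1$ we have $\|y_0/\ell-i/2\|\ge1/4$. For this $i$, the staircase $\sigma_i$ is constant on $[y_0-\ell/8,y_0+\ell/8]$.

Consider the pairs $(a,n)$ in which $a\in(A,2A]$ is a prime not dividing $q$, and $n$ is odd with $0<n\le A\ell/4$. The integer $q$ has $O(1)$ prime factors exceeding $A$. By Chebyshev's estimate, the number $Z$ of pairs satisfies

$$Z\gtrsim A^2\ell/\log A.$$

For each pair, define $b\in\{1,\dots,a-1\}$ by

$$2qb+n\equiv0\pmod a.\tag{22}$$

**Lemma 14.** *For $\gtrsim\nu^{-2}Z$ of these pairs, $b/a$ is a center of type $(\nu,i)$.*

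*Proof.* The Erdős–Turán inequality [10, Chapter 2, Theorem 2.5], applied with frequencies up to $\nu^3$, says that the number of pairs with $b/a$ in an interval $J\subset[0,1]$ is

$$Z|J|+O\Big(\frac Z{\nu^3}+\sum_{g=1}^{\nu^3}\frac1g\Big|\sum_{a,n}e(gb/a)\Big|\Big).$$

Fix $g\le\nu^3$. For each $a$, let $u$ be the solution of $qu\equiv g\pmod a$ with $0<|u|<a/2$. By (22), the sum over $n$ is geometric with ratio $e(-u/a)$, so it is $O(A/|u|)$.

For fixed $u$, the prime $a$ divides $qu-g$, which is a nonzero integer of size at most $Q^2$. This leaves $O(1)$ choices of $a$. Hence

$$\sum_{a,n}e(gb/a)=O(A\log A).$$

Since $A\ell$ is a positive power of $Q$, the total error is $o(\nu^{-2}Z)$. Take $J$ to be the middle third of $J_{\nu,i}$. ∎

Take one of the pairs in Lemma 14, and put $\xi=b/a$. The integer $(2qb+n)/a$ is odd, say $2j+1$. Then

$$\frac jq=\xi-\frac{y_0}Q\Big(1-\frac na\Big),\qquad\frac{j+1}q=\xi+\frac{y_0}Q\Big(1+\frac na\Big).$$

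Both points lie in $(0,1)$. Distinct pairs give distinct $j$, because $j$ determines the nearby center $\xi$, and then $n=a(2j+1)-2qb$.

We compare the values of (17) at these two points. Since $y_0n/a\le\ell/8$, the staircase terms agree. The arguments of $\|\cdot\|$ differ by

$$\frac a2\log\frac{1+n/a}{1-n/a}=n+O(n^3/a^2),$$

and $n$ is an integer. Consequently,

$$\Big|\tau\Big(\frac{j+1}q\Big)-\tau\Big(\frac jq\Big)\Big|\lesssim\frac{n^3}{a^3Q}\le\frac{\ell^3}Q=Q^{-1/H}.$$

For every $0<\epsilon<1$, the Hölder continuity of $B$ now gives

$$|F((j+1)/q)-F(j/q)|\lesssim Q^{-1+\epsilon}.$$

By Lemma 14, this holds for $\gtrsim\nu^{-3}A^2\ell$ values of $j$. Therefore

$$I_s(G_q(f))\gtrsim\nu^{-3}Q^{-2}A^2\ell\,Q^{s(1-\epsilon)}=\nu^{-3}Q^{s(1-\epsilon)-s_0}.$$

If $s>s_0$ and $\epsilon$ is small, the right side tends to infinity with $q$. This proves Theorem 8. ∎

### 4.4 Proofs of Propositions 9 and 10

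*Proof of Proposition 9.* Let $T$ be the piecewise linear function on $[0,2]$ taking the values $0,1,0,2$ at $0,\frac12,1,2$. For $Q=2^\nu$ and each interval $[2j/Q,(2j+2)/Q]\subset J_{\nu,0}$, set

$$\tau\Big(\frac{2j+y}Q\Big)=\frac{2j+T(y)}Q,\qquad0\le y\le2.$$

Elsewhere let $\tau(x)=x$.

The map $\tau$ is Lipschitz and sends Lebesgue measure to a measure with bounded density. So (21) holds for $f=B\circ\tau$ with $k=1$ and $X_0=[0,1]$. Hence $D(f)=2-H$ almost surely.

On the other hand, $f(2j/Q)=f((2j+1)/Q)$ for $\gtrsim\nu^{-2}Q$ values of $j$. Thus $I_s(G_Q(f))\gtrsim\nu^{-2}Q^{s-1}$, which is unbounded for $s>1$. ∎

*Proof of Proposition 10.* The correlation integrals of $f$ and $g$ satisfy $\mathcal C_f(r)\le(2r)^{d-2}\mathcal C_g(r)$. This gives the bound on $D(f)$.

There are $q^{d-2}(q-1)$ pairs of grid points adjacent in the second coordinate. The corresponding points of the graph are at distance exactly $1/q$. The discrete $s$-energy is therefore $\gtrsim q^{s-(d-1)}$, and so $\dim_{\mathcal H}(f,\mathcal Q)\le d-1$. Every family of point set graphs over $[0,1]^{d-1}$ has dimension at least $d-1$ [1, Lemma 2], so equality holds. ∎
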